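# The delayed weighted gradient method can lose its acceleration arbitrarily close to a minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a strictly convex quadratic with condition number $\kappa$, the delayed weighted gradient method (DWGM) terminates finitely and needs $O(\sqrt\kappa)$ iterations per digit. We show that, without restarts, this speed does not carry over to strongly convex $C^3$ functions, even locally. Suppose that the Hessian at the minimizer has exactly two distinct eigenvalues, both multiple, and that $\kappa$ is large. For an open cone of third derivatives and an open cone of nearby starting points, DWGM then needs $\Theta(\kappa)$ iterations per digit. The same holds with exact line searches, and for the classical method of parallel tangents. We also treat Hessians with eigenvalues $\lambda_1<\lambda_2<\lambda_3\le\dots\le\lambda_n$, for DWGM with its explicit coefficients. For almost every choice of third derivatives in the plane of the first two eigenvectors, and for $\lambda_n/\lambda_3$ above a threshold depending on that choice and on $\lambda_1,\lambda_2$, some starting points arbitrarily near the minimizer require $\Omega(\lambda_n/\lambda_3)$ iterations per digit.

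**Keywords:** Gradient methods, conjugate gradient methods, parallel tangents, local convergence, finite termination.

## 1 Introduction

Oviedo [10] introduced the delayed weighted gradient method (DWGM) for convex quadratics. Each iteration takes a gradient step and then extrapolates along the line through the previous iterate, minimizing the gradient norm both times. Andreani and Raydan [2] proved that the gradients are mutually conjugate and that the gradient norm is optimal on the explored variety. They also proved termination in $p$ steps when the Hessian has $p$ distinct eigenvalues. Since DWGM never enforces conjugacy of its gradients, they proposed it for the local minimization of non-quadratic functions. An extension to strongly convex functions, with q-linear convergence, followed in [1].

These results leave open whether DWGM keeps the speed of the conjugate gradient (CG) method near a nondegenerate minimizer. If $\kappa$ is the condition number of the Hessian there, that speed is $O(\sqrt\kappa)$ iterations per digit, against $O(\kappa)$ for steepest descent. A tuned heavy-ball method does keep it [11]. For DWGM, the relative departures from the quadratic model along a convergent run are summable, and their sum tends to zero with the initial error. One might therefore expect the same conclusion.

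We prove that it is false. Our results concern strongly convex $C^3$ functions and the method without restarts, initialized in the standard way.

- **Open sets of starting points (Theorem 6).** Let the Hessian at the minimizer have exactly two distinct eigenvalues, each of multiplicity at least two, with $\kappa$ large. For an open cone of third derivatives and an open cone of nearby starting points, every iteration after the second retains a fraction at least $1-K/\kappa$ of the error, where $K$ is absolute. This is the order of steepest descent, and no slower order is possible. The theorem also covers DWGM with exact line searches and the method of parallel tangents (PARTAN) of Shah, Buehler and Kempthorne [13].
- **Generic third derivatives (Theorem 10).** Let the eigenvalues be $\lambda_1<\lambda_2<\lambda_3\le\dots\le\lambda_n$. Assume that the third derivatives in the plane of the first two eigenvectors avoid a null set, and that $\lambda_n/\lambda_3$ exceeds a threshold depending on them and on $\lambda_1,\lambda_2$. Then DWGM with explicit coefficients has convergence factor $1-O(\lambda_3/\lambda_n)$ from some points arbitrarily close to the minimizer.

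The cause is finite termination itself. When the quadratic part of the error is annihilated, only the nonlinear remainder is left. However small it is, this remainder need not satisfy the orthogonality relations of [2], and the method need not recover them.

The closest earlier results concern CG. Crowder and Wolfe [4] and Powell [12] showed that a wrong initial direction can make convergence on a quadratic merely linear. Cohen [3] proved multistep quadratic convergence with restarts. Global worst-case limitations of nonlinear CG appear in [5, 9]. Kuruzov, Dorofeev and Gasnikov [6] recently proved that CG with a plane search can be unaccelerated even on functions that are quadratic near the minimizer. These negative results rely on a nonstandard initialization or on a start outside the local regime. In ours, the function is fixed, the initialization is standard, and the starting point tends to the minimizer.

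Section 2 presents the algorithm and its basic local estimates. Section 3 computes the state left behind by finite termination. Sections 4 and 5 prove the two theorems, and Section 6 discusses restarts and what remains open.

## 2 DWGM algorithm for non-quadratic functions

Throughout, $f\in C^3(\mathbb R^n)$ is strongly convex, with minimizer $0$ and expansion
$$f(x)=Q(x)+C(x)+o(\|x\|^3),\qquad Q(x)=\tfrac12\langle x,Ax\rangle,$$
where $C$ is a cubic form. The matrix $A$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. We put $\kappa=\lambda_n/\lambda_1$, $\vartheta=(\kappa-1)/(\kappa+1)$ and $q=(1+\vartheta)/2$.

---
**Algorithm 1**

**Require:** $x_0\in\mathbb R^n$, $x_{-1}=x_0$. Write $g_k=\nabla f(x_k)$.

1: **for** $k=0,1,\dots$, as long as $g_k\ne0$, **do**

2: $\quad y_k=x_k-\alpha_kg_k$, $\quad r_k=\nabla f(y_k)$

3: $\quad x_{k+1}=x_{k-1}+\beta_k(y_k-x_{k-1})$

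4: **end for**

---

We consider three rules for the coefficients.

**(D)** With $H_k=\nabla^2f(x_k)$,
$$\alpha_k=\frac{\langle g_k,H_kg_k\rangle}{\|H_kg_k\|^2},\qquad \beta_k=\frac{\langle g_{k-1},g_{k-1}-r_k\rangle}{\|g_{k-1}-r_k\|^2}.$$

**(E)** Both coefficients minimize $\|\nabla f\|$ on their respective lines.

**(P)** Both coefficients minimize $f$ on their respective lines.

Rule (D) is the direct extension of the formulas in [10], on which the globalized method of [1] is built. Rule (E) is DWGM with exact line searches, and rule (P) is PARTAN. Multiplying $f$ by a positive constant does not change the iterates.

Set $z_k=Sx_k$, where $S=A$ for (D) and (E), and $S=A^{1/2}$ for (P). For $z\neq0$ define
$$R(z)=z-\alpha(z)Az,\qquad \alpha(z)=\langle z,Az\rangle/\|Az\|^2 .$$
Then $R(z)\perp Az$ and $\|R(z)\|\le\vartheta\|z\|$. Let
$$\Phi(z_-,z)=(1-\beta)z_-+\beta R(z),\qquad 1-\beta=\frac{\langle R(z),R(z)-z_-\rangle}{\|R(z)-z_-\|^2},\tag{2.1}$$
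be the point nearest to $0$ on the line through $z_-$ and $R(z)$.

For $f=Q$, all three rules give $z_{k+1}=\Phi(z_{k-1},z_k)$. Since PARTAN coincides with CG on quadratics [7], in that case
$$\|z_k\|\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k\|z_0\|.\tag{2.2}$$
We call $\langle z_-,Az\rangle$ the *defect* of the pair $(z_-,z)$. For $z_+=\Phi(z_-,z)$ we have
$$\langle z,Az_+\rangle=(1-\beta)\langle z_-,Az\rangle,\qquad \|z_+\|^2=\langle z_+,R(z)\rangle=\langle z_+,z_-\rangle.\tag{2.3}$$

The run on $f$ from $\varepsilon x$ is $\varepsilon$ times the run from $x$ on
$$f_\varepsilon(x)=\varepsilon^{-2}f(\varepsilon x)=Q(x)+\varepsilon C(x)+o(\varepsilon).\tag{2.4}$$
The remainder is $o(\varepsilon)$ in the $C^3$ norm on bounded sets.

**Lemma 1.** *Under each rule, Algorithm 1 is well defined for small $x_0$, and the following hold uniformly in $k$.*

(a) $\|z_{k+1}\|\le(\vartheta+O(\|z_{k-1}\|))\|z_k\|\le q\|z_k\|$.

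(b) *For fixed $\delta>0$, if $\|z_k\|\ge\delta\|z_{k-1}\|$, then $z_{k+1}=\Phi(z_{k-1},z_k)+O(\|z_k\|^2)$.*

*Proof.* (a) Under (E) and (P), the merit function $\|\nabla f\|^2$ or $2f$ equals $\|Sx\|^2(1+O(\|x\|))$. Its low sublevel sets lie in a small ball on which its Hessian is positive definite. Hence the line minimizers are unique and nondegenerate. Comparison with the gradient step of length $2/(\lambda_1+\lambda_n)$ gives the estimate.

Under (D) we use induction. We have $\|r_k\|\le(\vartheta+O(\|g_k\|))\|g_k\|<\|g_{k-1}\|$, so $\beta_k$ is defined. The vector $\hat g=(1-\beta_k)g_{k-1}+\beta_kr_k$ satisfies $\|\hat g\|\le\|r_k\|$. Moreover,
$$|\beta_k|\,\|g_{k-1}-r_k\|\le\|g_{k-1}\|,\qquad |1-\beta_k|\,\|g_{k-1}-r_k\|\le\|r_k\|,$$
and $\|y_k-x_{k-1}\|=O(\|g_{k-1}-r_k\|)$ by strong convexity. Thus $x_{k+1}$ is near $0$, and the error formula for linear interpolation gives
$$\|g_{k+1}-\hat g\|=O\big(|\beta_k(1-\beta_k)|\,\|y_k-x_{k-1}\|^2\big)=O(\|g_{k-1}\|\,\|r_k\|).$$
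Since $g_k=z_k+O(\|z_k\|^2)$, the estimate follows.

(b) Apply (2.4) with $\varepsilon=\|z_{k-1}\|$. The rescaled pairs lie in a compact set on which $z\ne0$ and $z_-\ne R(z)$. The coefficients are given by smooth formulas or by nondegenerate scalar equations, so they differ by $O(\varepsilon)$ from those for $Q$. □

We measure local speed by the factor
$$\varrho(f)=\lim_{\delta\to0}\ \sup_{\|x_0\|<\delta}\ \limsup_{k\to\infty}\|x_k\|^{1/k},$$
where a terminating run counts as zero. Lemma 1 gives $\varrho(f)\le\vartheta$.

## 3 The first three iterations

Let $\Pi$ be a plane spanned by eigenvectors with eigenvalues $\lambda\neq\lambda'$, and let $u\in\Pi\setminus\{0\}$ not be an eigenvector. Bars denote the run on $Q$ from $\bar x_0=u$.

Both $\bar z_0$ and $R(\bar z_1)$ lie in $\Pi$ and are orthogonal to $A\bar z_1$, so they are parallel. Also $\langle R(\bar z_1),\bar z_0\rangle=\|\bar z_1\|^2$. Hence
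$$\bar y_1=\rho u,\qquad \rho=\frac{\|\bar z_1\|^2}{\|\bar z_0\|^2}\in(0,1),\qquad \bar\beta_1=\frac1{1-\rho},\qquad \bar x_2=0 .$$
Put $d=\bar z_1/\|\bar z_1\|$.

**Lemma 2.** *Start Algorithm 1 on $f$ at $x_0=\varepsilon u+\varepsilon^2w$, with $w\perp\Pi$. As $\varepsilon\downarrow0$,*
$$z_2=\varepsilon^2e+o(\varepsilon^2),$$
*where $e=e(u,w,C)$ is continuous in $u$ and linear in $(w,C)$, and*
$$e(u,w,0)=(I-A/\lambda)(I-A/\lambda')Sw.\tag{3.1}$$
*If $e\ne0$, then*
$$z_3=\varepsilon^2e'+o(\varepsilon^2),\qquad e'=R(e)-\langle R(e),d\rangle d.\tag{3.2}$$
*The expansions are locally uniform in $u\in\Pi$. If $A$ has only two distinct eigenvalues and $w=0$, they are locally uniform in $u\in\mathbb R^n$, with $\Pi=\operatorname{span}\{u,Au\}$.*

*Proof.* Rescale by $\varepsilon$. Replacing $f_\varepsilon$ by $Q+\varepsilon C$, with local line minimizers, changes the first two iterates by $o(\varepsilon)$. For this model, the second iterate is a smooth function of the starting point and of $\varepsilon C$, and it vanishes at $(u,0)$. This gives the first expansion.

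If $C=0$, the coefficients are even in $w$, so they do not change to first order. The quadratic polynomial $1-\bar\beta_1+\bar\beta_1(1-\bar\alpha_0s)(1-\bar\alpha_1s)$ equals $1$ at $s=0$ and vanishes at $\lambda$ and $\lambda'$. This proves (3.1).

In the original scale, $Sy_2=\varepsilon^2R(e)+o(\varepsilon^2)$ and $S(x_1-y_2)=\varepsilon\bar z_1+o(\varepsilon)$. Under (D), this gives
$$1-\beta_2=-\varepsilon\langle R(e),\bar z_1\rangle/\|\bar z_1\|^2+o(\varepsilon),$$
and (3.2) follows. Under (E) and (P), rescale by $\varepsilon^2$. The line search then converges to the minimization of $\|z\|$ on $R(e)+\mathbb Rd$, which again gives (3.2). □

Thus the run continues from a pair $(e,e')$ whose shape does not depend on $\varepsilon$. We now determine which pairs can occur.

Let $[\cdot,\cdot,\cdot]$ be the symmetric trilinear form with $\langle\nabla C(x),y\rangle=[x,x,y]$. For $x\ne0$, put $g=Ax$, $y=x-\alpha(Sx)g$ and $g'=Ay$. Define
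$$N(x)=\begin{cases}-[x,2y-x,Ag]-[x,x,Ag']-2[x,g,g']&\text{under (D)},\\ -[y,y,Ag]-[x,x,Ag']-2[y,g,g']&\text{under (E)},\\ -[y,y,g]-[x,x,g']&\text{under (P)}.\end{cases}$$
Under (E) and (P) set $N_0=N$. Under (D) set
$$N_0(x)=-[y,y,Ag]-[x,x,Ag']-[x+y,g,g'].$$

**Lemma 3.** *The following statements hold.*

(a) $\langle e,A\bar z_1\rangle=(N(\bar x_1)-\rho N_0(u))/(1-\rho)$.

(b) *Under (D), $\langle e,\bar z_0\rangle=\rho[u,u,Au]$. Under (E) and (P), $\langle e,\bar z_0\rangle=0$.*

(c) *Under each rule, every vector orthogonal to $\bar z_0$ equals $e(u,0,C)$ for some cubic form $C$.*

*Proof.* We work with the model $f=Q+\varepsilon C$, for which $z_2=\varepsilon e+O(\varepsilon^2)$.

(a) The gradient step from $x$ to $y$ is determined by
$$\begin{aligned}\langle\nabla f(x)+\nabla^2f(x)(y-x),\nabla^2f(x)\nabla f(x)\rangle&=0&&\text{under (D)},\\ \langle\nabla f(y),\nabla^2f(y)\nabla f(x)\rangle&=0&&\text{under (E)},\\ \langle\nabla f(y),\nabla f(x)\rangle&=0&&\text{under (P)}.\end{aligned}$$
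Expanding gives $\langle Sy,ASx\rangle=\varepsilon N(x)+O(\varepsilon^2)$ in each case.

Under (E) and (P) we have $x_1=y_0$. Under (D) we have $\beta_0=1+O(\varepsilon)$, and
$$(1-\beta_0)g_0+\beta_0r_0=z_1+\varepsilon\nabla C(\bar x_1)+O(\varepsilon^2)$$
is orthogonal to $(g_0-r_0)/\alpha_0=Ag_0+\varepsilon[x_0+y_0,g_0,\cdot\,]$. So $\langle z_1,Az_0\rangle=\varepsilon N_0(u)+O(\varepsilon^2)$ under all three rules. Now use
$$\langle z_2,Az_1\rangle=(1-\beta_1)\langle z_1,Az_0\rangle+\beta_1\langle Sy_1,Az_1\rangle.$$

(b) Under (E) and (P), this is the leading term of the optimality condition for $\beta_1$. Under (D), the vector
$$(1-\beta_1)g_0+\beta_1r_1=\varepsilon(e-\rho\nabla C(u))+O(\varepsilon^2)$$
is orthogonal to $g_0-r_1=(1-\rho)\bar z_0+O(\varepsilon)$.

(c) Let $t$ be the linear form that vanishes on $\Pi^\perp$ and at $u$, with $t(\bar x_1)=1$. First take $C(x)=t(x)^2\langle b,x\rangle$ with $b\perp\Pi$. Then $x_1\in\Pi$, and the component of $g_1$ in $\Pi^\perp$ is $\varepsilon b+O(\varepsilon^2)$. By (a) and (b), $e\perp\Pi$. Hence $e=-\bar\beta_1\bar\alpha_1Sb$, and all of $\Pi^\perp$ is attained.

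By linearity, it remains to find $C$ with $e\perp\bar z_0$ and $N(\bar x_1)\ne\rho N_0(u)$. Under (P),
$$N(\bar x_1)-\rho N_0(u)=\rho(1-\rho)[u,u,\bar g_1],$$
which is nonzero for a suitable $C$. Under (D) and (E), take $C=t^3/3$, so that $e\perp\bar z_0$ by (b). With $i=1/\bar\alpha_0$ and $j=1/\bar\alpha_1$,
$$t(\bar g_0)=-i,\quad t(\bar g_1)=j,\quad t(A\bar g_0)=-i(i+j),\quad t(A\bar g_1)=j(j+\rho i).$$
Therefore $N(\bar x_1)-\rho N_0(u)$ equals $j^2+2\rho ij$ under (D) and $-2\rho ij$ under (E). Both are nonzero. □

## 4 Slow convergence from an open cone

In this section $A$ has exactly two distinct eigenvalues, normalized to $\mu=1/\kappa$ and $1$. Write $z=(\xi,\zeta)$ for the corresponding components, and put $|\xi\wedge\xi'|^2=\|\xi\|^2\|\xi'\|^2-\langle\xi,\xi'\rangle^2$.

Consider pairs $(z_-,z)$ with defect $a\ne0$, with $m=\langle\xi_-,\xi\rangle>0$, and with $\zeta_-\wedge\zeta\ne0$. We assign them five scale-invariant coordinates:
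$$c=1+\frac{|\zeta_-\wedge\zeta|^2}{a^2},\qquad \gamma=\frac{\mu|\xi_-\wedge\xi|^2}{ca^2},$$
$$X=\frac{\|\zeta_-\|^2}{\mu\|\xi_-\|^2},\qquad \eta=\frac{ca}{\mu m},\qquad h=\frac{\langle z,z-R(z_-)\rangle}{\mu m}.$$
Let $P(\eta)=1+\eta(\eta-2)/c$, which is positive because $c>1$.

**Lemma 4.** *Whenever both pairs have coordinates, the step $(z_-,z)\mapsto(z,\Phi(z_-,z))$ preserves $\gamma$ and $c$, and sends $(X,\eta,h)$ to $(X',\eta',0)$. The quantities $X'$, $\eta'$, $m'/m$ and $\|z\|^2/\|z_-\|^2$ are rational functions of the five coordinates and $\mu$. They are regular at $\mu=0$ when $X>0$, $\eta\ne0$, $\gamma\ge0$ and $c>1$, and the last two equal $1$ there. For $\mu=h=0$, the map $(X,\eta)\mapsto(X',\eta')$ is*
$$T:\qquad X'=\frac{P(\eta)}X,\qquad \eta'=\frac{1-X'/X-c(1+X')^2/\eta}{1+\gamma X'}.\tag{4.1}$$

*Proof.* In each eigenspace, $R$ acts as multiplication by a scalar. So $\Phi$ multiplies the norms of both wedge products by $|1-\beta|$. By (2.3), $\gamma$ and $c$ are preserved and the new value of $h$ is zero.

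Normalize $m=1$ and put $b=\eta/c=a/\mu$. Then
$$\langle\zeta_-,\zeta\rangle=\mu(b-1),\qquad \|\zeta_-\|^2\|\zeta\|^2=\mu^2P(\eta),\qquad \|\xi_-\|^2\|\xi\|^2=1+\mu\gamma cb^2 .$$
Hence $X'=\|\zeta\|^2/(\mu\|\xi\|^2)=P(\eta)/(X(1+\mu\gamma cb^2))$. Direct calculation gives
$$R(z)=\frac{(1-\mu)X'}{\mu+X'}\,(\xi,-\zeta/X'),\tag{4.2}$$
and the same formula holds for $z_-$ with $X$ in place of $X'$.

The identity $(1+\mu X')\|\xi\|^2=\langle z,R(z_-)\rangle+\mu h$ now determines $\|\xi\|^2$, and with it all the inner products, as rational functions. Put $B=1+b/X+X'-h$. Up to $O(\mu^2)$,
$$\begin{aligned}\|\xi\|^2&=1-\mu B,& \|z_-\|^2&=1+\mu(\gamma cb^2+B+X),\\ \langle z_-,R(z)\rangle&=1-\mu(1+b/X'),\quad& \|R(z)\|^2&=1-\mu(2+1/X'+B).\end{aligned}$$
At $\mu=0$ we have $XX'=cb^2-2b+1$. After cancelling a factor $\mu$ in (2.1), we obtain
$$1-\beta=-\frac{2+X'+(1-b)/X'+b/X-h}{cb^2(\gamma+1/X')}+O(\mu).$$
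Finally, $m'=1+O(\mu)$ by (2.1) and (4.2), and $\eta'=(1-\beta)\eta/m'$ by (2.3). This gives (4.1). □

So an orbit whose coordinates stay in a fixed compact subset of this domain loses only a fraction $O(\mu)$ of its norm per step. We next find an attractor for $T$. It arises in a transcritical bifurcation at $X=0$.

**Lemma 5.** *Let $c=640/507$, and let $\gamma<5/4$ be sufficiently close to $5/4$. Then $T^3$ has a fixed point with $X>0$ whose two multipliers lie in $(0,1)$. For some $X_0>0$, the $T^3$-orbit of $(X_0,1/(1+\gamma X_0))$ converges to it. Both $T$-orbits lie in $\{X>0,\ \eta\ne0\}$.*

*Proof.* Write $p=P(\eta)$. Three applications of (4.1) give
$$(X,\eta)\mapsto(p/X,-Y/X)\mapsto(Z/X,W)\mapsto(XH,F),$$
where
$$Y=\frac{p\eta+c(p+X)^2-\eta X^2}{\eta(\gamma p+X)},\qquad Z=\frac{Y^2+2XY+cX^2}{cp},$$
$$W=\frac{c(Z+X)^2/Y+X(1-Z/p)}{\gamma Z+X},\qquad H=\frac{P(W)}Z,\qquad F=\frac{1-X^2H/Z-c(1+XH)^2/W}{1+\gamma XH}.$$
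These functions are regular at $X=0$ for $\eta>0$. There $Y,Z,W,H$ are positive, and
$$Y=\frac{\eta^2-\eta+c}{\gamma\eta},\qquad Z=\frac{Y^2}{cp},\qquad W=\frac Y{\gamma p},\qquad F=1-\frac cW.\tag{4.3}$$

*The fixed point.* At $(X,\eta,\gamma)=(0,8/13,5/4)$ we find
$$p=\tfrac{13}{40},\quad Y=\tfrac43,\quad Z=P(W)=\tfrac{13}3,\quad W=\tfrac{128}{39},\quad \frac{WP'(W)}{P(W)}=\tfrac{178}{65}.$$
Thus $H=1$ and $F=8/13$. The logarithmic derivatives at this point are:

| | $\log Y$ | $\log Z$ | $\log W$ |
|---|---|---|---|
| $\partial_X$ | $0$ | $3/2$ | $2253/2080$ |
| $\partial_\eta$ | $-7/5$ | $-37/40$ | $19/40$ |
| $\gamma\partial_\gamma$ | $-1$ | $-2$ | $-2$ |

It follows that $H_\gamma<0$, $F_\gamma<0$, and
$$\begin{aligned}H_X&=\tfrac{178}{65}\cdot\tfrac{2253}{2080}-\tfrac32<\tfrac32,& H_\eta&=\tfrac{178}{65}\cdot\tfrac{19}{40}+\tfrac{37}{40}>2,\\ F_X&=-\tfrac5{13}\big(2-\tfrac{2253}{2080}\big)-\tfrac{10}{13}<-1,\quad& F_\eta&=\tfrac{19}{104}.\end{aligned}$$

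Let $\eta=\varphi(X)$ be the local solution of $F(X,\eta)=\eta$, and put $\ell(X)=\log H(X,\varphi(X))$. Both depend smoothly on $\gamma$. At $\gamma=5/4$ we have $\ell(0)=0$ and
$$\ell'(0)=H_X+\frac{H_\eta F_X}{1-F_\eta}<-\frac12,\qquad \partial_\gamma\ell(0)=H_\gamma+\frac{H_\eta F_\gamma}{1-F_\eta}<0 .$$
So for $\gamma$ slightly below $5/4$, the function $\ell$ has a zero $X_*>0$, and $X_*\to0$ as $\gamma\uparrow5/4$.

The point $(X_*,\varphi(X_*))$ is fixed by $T^3$. Its multipliers are real and close to $19/104$ and $1$. Since
$$\det(I-DT^3)=-X_*(1-F_\eta)\,\ell'(X_*)>0,$$
both lie in $(0,1)$.

*A trapping region.* Put $s=\eta-\varphi(X)$, and let a superscript $+$ denote the image under $T^3$. In a small box $0<X\le\delta$, $|s|\le\delta$, uniformly for $\gamma$ near $5/4$,
$$\log(X^+/X)=-\sigma(X-X_*)+O(|s|),\qquad |s^+|\le\tfrac14|s|+O(X)\big(|X-X_*|+|s|\big).$$
Here $\sigma$ is a mean value of $-\ell'$, so it is bounded and exceeds $1/2$. For small $\delta$ and $X_*<\delta$, we also have $\sigma|X-X_*|\le|\log(X/X_*)|$.

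Let $V=|\log(X/X_*)|+K_1|s|$. Choose $K_1$ large and then $\delta$ small, independently of $\gamma$. In the box we then have
$$|s^+|\le\delta,\qquad V^+\le V-\tfrac14\big(|X-X_*|+|s|\big).$$
Hence any point of the box with $X_*\exp V<\delta$ stays in the box and converges to the fixed point.

*Entering the region.* At $X=0$ and $\gamma=5/4$, formula (4.3) gives
$$F(0,1)=\frac{1383}{2048},\qquad F_\eta(0,\eta)=\frac{25}{16}\left(\frac{\eta(2c-\eta)}{(\eta^2-\eta+c)^2}-1\right).$$
The interval $[0.6,0.68]$ contains both $F(0,1)$ and $8/13$. On it, the numerator of the inner fraction lies in $(1.15,1.26)$ and the denominator in $(1.04,1.10)$. Thus $0<F_\eta<1/3$ there, and the iterates of $1$ under $F(0,\cdot)$ converge to $8/13$.

Fix $j$ such that the $j$-th iterate is within $\delta/2$ of $8/13$, and take $X_0=X_*$. As $\gamma\uparrow5/4$, the point $T^{3j}(X_0,1/(1+\gamma X_0))$ eventually lies in the box, and its value of $V$ stays bounded. Since $X_*\to0$, it eventually satisfies $X_*\exp V<\delta$. Along these orbits $Y,Z,W,H,F$ are positive, which proves the last assertion. □

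We can now prove the first main result.

**Theorem 6.** *There are absolute constants $\kappa_0>K>0$ with the following property. Fix one of the rules (D), (E), (P). Let $A$ have exactly two distinct eigenvalues, each of multiplicity at least two, with $\kappa\ge\kappa_0$. Then there are a nonempty open cone $\mathcal C$ of cubic forms and a nonempty open cone $\mathcal U\subset\mathbb R^n$ such that, for every strongly convex $C^3$ function with minimizer $0$, Hessian $A$ at $0$ and cubic term in $\mathcal C$, all sufficiently small $x_0\in\mathcal U$ give*
$$\|z_{k+1}\|\ge(1-K/\kappa)\|z_k\|>0\qquad\text{for all }k\ge2.$$

*Proof.* Fix $\gamma_*,c_*,X_0$ as in Lemma 5, and put $\eta_0=1/(1+\gamma_*X_0)$.

*Step 1: a neighborhood that tolerates errors.* Let $\hat T$ be the map of $(X,\eta,h)$ in Lemma 4 at $(\mu,\gamma,c)=(0,\gamma_*,c_*)$. Its image lies in $h=0$, so the cycle of Lemma 5 has one further multiplier, equal to zero. In a suitable norm, $\hat T^3$ maps a small closed ball about the fixed point into its interior. The orbit of $(X_0,\eta_0,0)$ enters that interior after finitely many steps.

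Hence there are $\delta>0$ and a compact set $\mathcal K$, with $\mathcal K$ and $\hat T(\mathcal K)$ inside $\{X>0,\ \eta\ne0\}$, having the following property. Every sequence that starts within $\delta$ of $(X_0,\eta_0,0)$, and follows $\hat T$ with error at most $\delta$ per step, stays in $\mathcal K$. We also take $\delta$ smaller than the distance from $\hat T(\mathcal K)$ to the boundary of that domain.

By Lemma 4, there are $\delta'>0$ and $K$ such that the following hold on $\mathcal K$ whenever $\mu$, $|\gamma-\gamma_*|$ and $|c-c_*|$ are at most $\delta'$. The map induced by $\Phi$ is within $\delta/2$ of $\hat T$, the ratio $m'/m$ is positive, and
$$\|z\|\ge(1-K\mu)\|z_-\|.\tag{4.4}$$
All these constants are absolute.

*Step 2: reaching this neighborhood.* The vectors $v_1,v_2$ have eigenvalue $\mu$, and $v_{n-1},v_n$ have eigenvalue $1$. Set
$$d=\sqrt{1-\eta_0}\,v_1+\sqrt{\eta_0}\,v_n,\qquad e=v_2+\sqrt\mu\,(sAd+s'v_{n-1}),$$
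where $s^2=X_0/(c_*\eta_0)$ and $s'^2=X_0(1-1/c_*)$. Put $\chi=\langle R(e),d\rangle$ and $e'=R(e)-\chi d$.

As $\mu\to0$, the coordinate $X$ of $(e,e')$ tends to $s^2\eta_0+s'^2=X_0$. By (4.2), $\chi\sim-\sqrt\mu\,s\eta_0/X_0$ and $m\to1$. Moreover $h=0$, and
$$a=-\chi\sqrt\mu\,s\|Ad\|^2\sim\frac{\mu\eta_0}{c_*},\qquad |\xi_-\wedge\xi|^2=\chi^2(1-\eta_0),\qquad |\zeta_-\wedge\zeta|^2=\chi^2\mu s'^2\eta_0 .$$
Therefore $(X,\eta,h,\gamma,c)\to(X_0,\eta_0,0,\gamma_*,c_*)$. Choose $\kappa_0>\max\{K,1/\delta'\}$ so that the distance to this limit is less than $\min\{\delta,\delta'\}/2$ for $\kappa\ge\kappa_0$.

Fix such a $\kappa$, and define $u\in\operatorname{span}\{v_1,v_n\}$ by $Su=R(d)$. Then $u$ is not an eigenvector, $\bar z_1$ is parallel to $d$, and $e\perp\bar z_0$. By Lemma 3(c), $e=e(u,0,C)$ for some $C$.

The strict bound on the distance persists for $(u,C)$ in a product of small closed balls. It is unchanged by positive scaling of $C$. Let $\mathcal U$ and $\mathcal C$ be the cones generated by the interiors of these balls. By Lemma 2, the coordinates of $(z_2,z_3)$ obey the same bound for all small $x_0\in\mathcal U$.

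*Step 3: the nonlinear errors.* For fixed $\mu$, consider the normalized pairs with $(X,\eta,h)\in\mathcal K$ and with $\gamma,c$ within $\delta'$ of $\gamma_*,c_*$. They form a compact set, and the coordinates are smooth near this set and its image.

While the run is in this set, Lemma 1(b) shows that nonlinearity alters the next five coordinates by $O(\|z_k\|)$. By Lemma 1(a), the sum of these errors tends to zero with $x_0$. Since $\Phi$ preserves $\gamma$ and $c$ exactly, they remain within $\delta'$ of $\gamma_*$ and $c_*$ when $x_0$ is small. The other three coordinates follow $\hat T$ with error at most $\delta$. By induction the run never leaves the set, and (4.4) completes the proof. □

Examples are the quartic polynomials $Q(x)+C(x)+M\|x\|^4$ with $C\in\mathcal C$, which are strongly convex for large $M$. Since $\mathcal C$ is a cone, one can instead cut off a small multiple of $C$. The Hessian is then as close to $A$ as desired on all of $\mathbb R^n$.

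Combining Theorem 6 with Lemma 1 determines the order of the worst local factor.

**Corollary 7.** *For each rule, $n\ge4$ and $\kappa\ge\kappa_0$, the supremum of $\varrho(f)$ over strongly convex $C^3$ functions whose Hessian at the minimizer has condition number $\kappa$ lies between $1-K/\kappa$ and $1-2/(\kappa+1)$.*

## 5 Slow convergence for generic third derivatives

We now show that rule (D) can be slow without multiple eigenvalues. We use orbits of $\Phi$ in the set
$$\mathcal Z=\{(z_-,z):\ z\ne z_-,\ \ \langle z_-,Az\rangle=\langle z,z-z_-\rangle=0\}.$$
In the variables $z$, these are CG runs with a possibly wrong initial direction, as studied in [4, 12]. We control them by a conserved quantity resembling the integrals of the discrete Neumann system [8].

Let $M=\lambda_3(A+\lambda_3I)^{-1}$. For a pair with $z\ne z_-$, put $\Delta=\|z-z_-\|^2$, $p=(z-z_-)/\Delta$ and
$$J=J(z,p)=\langle z,(I-M)z\rangle\langle p,Mp\rangle+\big(\langle z,Mp\rangle+\tfrac12\big)^2 .$$

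**Lemma 8.** *Let $(z_-,z)\in\mathcal Z$ with $z\ne0$, and let $z_+=\Phi(z_-,z)$. Then:*

(a) *$(z,z_+)\in\mathcal Z$ and $\Delta_+=(\beta-1)\Delta$.*

(b) *$J(z_-,p)=J(z,p)=J(z_+,p_+)$.*

(c) *$J\,(1-\|z\|^2/\|z_-\|^2)\le3/2$. If $J>1/4$, then $z$ is not an eigenvector.*

*Proof.* (a) On $\mathcal Z$ we have $\Delta=\|z_-\|^2-\|z\|^2$. Hence $\|R(z)\|<\|z\|<\|z_-\|$, so $z_+$ is defined and differs from $z$. By (2.3), $(z,z_+)\in\mathcal Z$. Take inner products of
$$z_+-z=(\beta-1)(z-z_-)-\beta\alpha(z)Az$$
with $z_-$ and with $z$. This gives $\Delta_+=(\beta-1)\Delta=\beta\alpha(z)\langle z,Az\rangle$. In particular,
$$p_+=p-Az/\langle z,Az\rangle .$$

(b) Write $J=GE+s^2$, with $G=\langle z,(I-M)z\rangle$, $E=\langle p,Mp\rangle$ and $s=\langle z,Mp\rangle+1/2$. Replacing $z_-$ by $z=z_-+\Delta p$ lowers the squared norm by $\Delta$. With $p$ fixed, it therefore acts by
$$(G,E,s)\mapsto(G-2\Delta s-\Delta^2E,\ E,\ s+\Delta E).$$
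Next put $\theta=\lambda_3/\langle z,Az\rangle$. Since $MA=\lambda_3(I-M)$ and $\langle z,p\rangle=0$, replacing $p$ by $p_+$ acts by
$$(G,E,s)\mapsto(G,\ E+2\theta s-\theta^2G,\ s-\theta G).$$
Both maps preserve $GE+s^2$. The passage from $z$ to $z_+$ is again of the first type.

(c) Put $t=\|z\|^2\|p\|^2=\|z\|^2/\Delta$. Since $0\prec M\prec I$ and $z\perp p$, we have $|\langle z,Mp\rangle|\le\sqrt t/2$. Thus
$$J\le t+\tfrac14(\sqrt t+1)^2\le\tfrac32(t+1)=\tfrac32\|z_-\|^2/\Delta .$$
If $z$ is an eigenvector, then $z_+=0$, and (b) gives $J=1/4$. □

The next lemma shows that, generically, some starting direction produces a remainder with zero defect and a nonzero component in $\Pi$.

**Lemma 9.** *Use rule (D), with $\lambda_1<\lambda_2$ and $\Pi=\operatorname{span}\{v_1,v_2\}$. There is an open set $\mathcal G$ of full measure of cubic forms on $\Pi$, depending only on $\lambda_1,\lambda_2$, with the following property. If $C|_\Pi\in\mathcal G$, then $u\mapsto\langle e,A\bar z_1\rangle$ changes sign at a unit vector $u_*\in\Pi$ that is not an eigenvector and at which $\langle e,\bar z_0\rangle\ne0$.*

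*Proof.* By Lemma 3, both inner products depend only on $u$, $\lambda_1$, $\lambda_2$ and $C|_\Pi$. For $z=(z^1,z^2)\in\Pi$,
$$R(z)=z^1z^2(\lambda_2-\lambda_1)\,(\lambda_2z^2,-\lambda_1z^1)/\|Az\|^2,$$
where superscripts on $z$ denote coordinates. Put $s=u_1u_2$ on the unit circle. Then $\bar x_1=s\tilde x(u)$, where $\tilde x$ is analytic and never zero.

The function $N$ is odd and homogeneous of degree three, so $N(\bar x_1)=s^3N(\tilde x)$. Also $\rho/s^2$ and $N_0(u)/s$ are analytic. Therefore
$$\langle e,A\bar z_1\rangle=s^3\,\Omega_C(u),$$
where $\Omega_C$ is analytic on the whole circle, odd in $u$, and linear in $C$.

Let $\mathcal B$ be the set of forms for which $\Omega_C(u)$ and $s[u,u,Au]$ have a common zero on the circle. It is closed, and we claim that it is null.

At $u=\pm v_1$, the functional $C\mapsto\Omega_C(u)$ is nonzero. Indeed, for $C(x)=\langle v_2,x\rangle^3$ we have $N_0(u)=O(s^3)$ near these points. At these points $\tilde x$ is parallel to $v_2$, so $N(\tilde x)=[\tilde x,\tilde x,A^2\tilde x]\ne0$. The same argument applies at $\pm v_2$.

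At every other $u$, the functionals $\Omega_C(u)$ and $[u,u,Au]$ are independent. The second is nonzero, and the form $t^3$ from the proof of Lemma 3 annihilates the second but not the first. Thus $\mathcal B$ lies in the union of two hyperplanes and a smooth one-parameter family of subspaces of codimension two. This proves the claim.

Let $\mathcal G$ be the complement of $\mathcal B$. For $C|_\Pi\in\mathcal G$, the function $\Omega_C$ is analytic, odd and not identically zero, so it changes sign at some $u_*$. There $s[u,u,Au]\ne0$, and Lemma 3(b) completes the proof. □

**Theorem 10.** *Let $f$ be a strongly convex $C^3$ function whose Hessian at the minimizer has eigenvalues $\lambda_1<\lambda_2<\lambda_3\le\dots\le\lambda_n$, and suppose that $C|_\Pi\in\mathcal G$. There is a number $\Lambda\ge600$, depending only on $\lambda_1$, $\lambda_2$ and $C|_\Pi$, with the following property. If $\lambda_n\ge\Lambda\lambda_3$, then every neighborhood of the minimizer contains a point $x_0$ from which rule (D) gives*
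$$\|z_{k+1}\|^2\ge(1-300\lambda_3/\lambda_n)\|z_k\|^2>0\qquad\text{for all }k\ge2.$$

*Proof.* Take $u_*$ from Lemma 9, with its value of $\rho$. Put $\Lambda=\max\{600,9/\rho\}$ and $\omega=\lambda_3/\lambda_n$.

*Step 1: a remainder with large $J$.* At $u_*$, the component of $e$ in $\Pi$ is a nonzero multiple of $\bar z_0$. By (3.1), its component in $\Pi^\perp$ can be prescribed through $w$. Fix $w$ so that, up to a nonzero factor,
$$e=v_3+\sqrt\omega\,v_n+t\,\bar z_0/\|\bar z_0\|,\qquad t=3\sqrt{\omega/\rho}\le1 .$$
Then $d\perp Ae$ and $\langle e,d\rangle^2=9\omega$. So $e'$ is the orthogonal projection of $e$ onto $\{Ae,d\}^\perp$, and $(e,e')\in\mathcal Z$.

Since $\langle e,Ae\rangle\le3\lambda_3$ and $\|Ae\|^2\ge\omega\lambda_n^2$,
$$\Delta=\frac{\langle e,Ae\rangle^2}{\|Ae\|^2}+9\omega\le18\omega .$$
We have $M\succeq I/2$ on $\Pi$ and $Mv_3=v_3/2$. Hence
$$\langle p,Mp\rangle\ge\tfrac12\langle p,d\rangle^2=\frac{9\omega}{2\Delta^2}\ge\frac1{72\omega},\qquad \langle e,(I-M)e\rangle\ge\tfrac12 .$$
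By Lemma 8(b), this pair has $J\ge1/(144\omega)$.

*Step 2: estimates near $\mathcal Z$.* For any pair with $z\ne z_-$, put
$$\tau=\langle z_-,Az\rangle/\Delta,\qquad \nu=\langle z,z-z_-\rangle/\Delta .$$
Consider the compact set of pairs with $\|z_-\|=1$, $\|z\|\le q$ and $J\ge1/(160\omega)$. At its points in $\mathcal Z$, the vectors $z$ and $Az$ are independent by Lemma 8(c). Differentiating with respect to $z_-$ shows that $(\tau,\nu)$ is a submersion there.

Consequently, a pair in this set with $|\tau|+|\nu|$ small is within $O(|\tau|+|\nu|)$ of $\mathcal Z$. By Lemma 8(c), it satisfies
$$\|z\|^2\ge(1-300\omega)\|z_-\|^2.\tag{5.1}$$
Let the index $k$ refer to $(z_{k-1},z_k)$. While the normalized pair is of this kind, (2.3) and Lemmas 1 and 8 give
$$\begin{aligned}\tau_{k+1}&=-\tau_k+O\big(|\tau_k|(|\tau_k|+|\nu_k|)+\|z_k\|\big),\\ \nu_{k+1}&=O(|\tau_{k+1}|+\|z_k\|),\\ J_{k+1}&=J_k+O(|\tau_k|+|\nu_k|+\|z_k\|).\end{aligned}\tag{5.2}$$
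Indeed, $\Phi$ multiplies $\tau$ by $(1-\beta)\Delta/\Delta_+$, which equals $-1$ on $\mathcal Z$, and its image satisfies $\nu_+=-\alpha(z)\tau_+$.

*Step 3: a shooting argument.* Keep $w$ fixed and let $u$ range over a short closed arc around $u_*$. The defect of $(e,e')$ is $-\langle R(e),d\rangle\langle e,Ad\rangle$, which changes sign at $u_*$. Choose the arc so that $e\neq0$ and $J>1/(150\omega)$ on it, and so that $\tau$ has opposite signs at its ends. All these limit pairs satisfy $\nu=-\alpha(e)\tau$.

Choose $\delta>0$ small, and smaller than $|\tau|$ at both ends. Then choose $\varepsilon$ small in terms of $\delta$, and start at $x_0=\varepsilon u+\varepsilon^2w$. By Lemma 2, $J_3>1/(150\om��ega)$ and $\nu_3=O(|\tau_3|)+o(1)$, uniformly on the arc. Also $\|z_k\|=O(\varepsilon^2q^k)$.

Consider the condition
$$|\tau_k|\le\delta q^{k-3}.\tag{5.3}$$
As long as it holds, induction with (5.2) gives $\nu_k=O(\delta q^k)$ and $|J_{k+1}-J_3|=O(\delta)$. So for small $\delta$, Step 2 continues to apply. Moreover, for small $\delta$ and $\varepsilon$,
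$$|\tau_{k+1}+\tau_k|<(1-q)\,\delta q^{k-3}.\tag{5.4}$$

Let $I_+$ and $I_-$ be the sets of $u$ for which (5.3) eventually fails, classified by the sign of $(-1)^k\tau_k$ at the first failure. They are disjoint, and each contains one end of the arc.

By (5.4), equality in (5.3) is followed at the next step by a strict failure with the same sign of $(-1)^k\tau_k$. The iterates depend continuously on $u$, so both sets are relatively open. Since the arc is connected, some $u$ belongs to neither. For this $u$, inequality (5.1) holds for every pair with $k\ge3$. As $\varepsilon$ can be arbitrarily small, the theorem follows. □

In particular, if $\lambda_3/\lambda_1$ is bounded, the functions of Theorem 10 have $1-\varrho(f)=\Theta(1/\kappa)$ under rule (D).

## 6 Conclusions and perspectives

In dimension at least four, the worst-case local speed of unrestarted DWGM and PARTAN on strongly convex $C^3$ functions is of the same order as that of steepest descent. Neither exact line searches nor a better starting point removes this worst case. It occurs on open cones of starting points for Hessians with two multiple eigenvalues, on which the quadratic theory of [2] predicts termination in two steps.

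Restarts do restore the speed, by a standard compactness argument. Fix $m$, and let $x_0\to0$ along a sequence with convergent directions. By Lemma 1(b), the rescaled iterates converge to those of a run on $Q$, up to step $m$ or an earlier termination. After such a termination, Lemma 1(a) keeps them negligible. By (2.2), restarting every $m$ steps therefore gives a local factor of at most
$$2^{1/m}\,\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

The two theorems have complementary restrictions. Theorem 6 needs multiple eigenvalues, and its constants are not explicit. Theorem 10 covers only rule (D), and its starting points may form a null set. In both, the slow phase begins after the first two iterations have reduced an error of order $\varepsilon$ to order $\varepsilon^2$. We do not know whether slow convergence can occur from an open set of starting points when the spectrum is simple. The sharp constant in Corollary 7 also remains open.
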